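# Multiscale Anchoring for Optimal Quantum Solution of Matrix Games at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many quantum queries to the entries of an $m\times n$ payoff matrix are needed to compute an $\varepsilon$-approximate equilibrium of a zero-sum game. We give an algorithm that uses $\widetilde O((m+n)/\varepsilon)$ queries, improving on the recent bound $\widetilde O((m+n)/\varepsilon^{4/3})$. A matching lower bound shows that the query complexity of $n\times n$ games is $\widetilde\Theta(\min\{n/\varepsilon,n^2\})$ for every $\varepsilon\le 1/\sqrt n$. The same algorithm computes maximum-margin linear classifiers, and it is optimal up to logarithmic factors when the dimension is at least the number of examples and that number is at least $1/\varepsilon$. Both upper bounds follow from a classical result: if a matrix-vector product with error $1/K$ costs $K$, then a game can be solved at total cost $\widetilde O(1/\varepsilon)$. The method is mirror descent regularized simultaneously towards averages of its own iterates on all dyadic time scales.

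## 1 Introduction

Boosting, margin maximization and approximate linear programming can all be phrased as bilinear saddle-point problems
$$
\min_{x\in\Delta_m}\ \max_{y\in\mathcal Y}\ x^{\mathsf T}Ay, \tag{1}
$$
where $\Delta_m$ is the probability simplex and $A\in\mathbb R^{m\times n}$. In a *zero-sum game*, $\mathcal Y=\Delta_n$ and the entries of $A$ lie in $[-1,1]$. In *maximum-margin classification*, $\mathcal Y$ is the Euclidean unit ball, and each row of $A$ is an example of norm at most one multiplied by its label. The goal is to find a pair $(x,y)$ with duality gap at most $\varepsilon$ while reading as little of $A$ as possible.

Classical first-order methods trade the cost of an iteration against the number of iterations. Mirror-prox and smoothing [18, 20] take $\widetilde O(1/\varepsilon)$ iterations, each of which reads the whole matrix. Here and below, $\widetilde O$ omits poly-logarithmic factors. Sampling methods [11, 9] read one row and one column per iteration, but take $\widetilde O(1/\varepsilon^2)$ iterations.

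Quantum algorithms for (1) have mostly aimed at the dependence on the dimension. They solve zero-sum games with $\widetilde O(\sqrt{m+n}\,\varepsilon^{-5/2}+\varepsilon^{-3})$ queries [6], at the price of a worse dependence on $\varepsilon$. Quantum mean estimation offers a different speedup, since it reaches error $1/K$ with $O(K)$ samples instead of $K^2$. This was recently used to obtain $\widetilde O((m+n)\varepsilon^{-4/3})$ queries [5].

Bouland et al. [6] pose the optimal query complexity of zero-sum games as an open problem. At high accuracy there is a natural target. Estimating the payoff vectors $Ay$ and $A^{\mathsf T}x$ of one given pair to accuracy $\varepsilon$ takes $\widetilde O((m+n)/\varepsilon)$ queries. To match this cost, an algorithm with $1/\varepsilon$ iterations can afford only $\widetilde O(1)$ queries per coordinate in a typical iteration. The resulting errors would normally accumulate as they do under classical sampling.

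### 1.1 Our Contributions

We show that the target can be met. We first consider a classical model in which a matrix-vector product with relative error $1/K$ has price $K$. In this model we solve (1) at total price $\widetilde O(1/\varepsilon)$, which is, up to logarithms, the price of a single $\varepsilon$-accurate product.

The algorithm keeps one *anchor* for each time scale $2^l$. The anchor is an average of the iterates over the preceding window of that length, and it attracts the current iterate with strength proportional to $2^{-l}$. The gradient is estimated through differences of consecutive anchors. The difference at scale $2^l$ is refreshed once every $2^l$ steps with relative error $2^{-l}$, so all scales cost about the same. The regularization produces negative terms in the regret bound that pay for the errors at all scales together.

Implementing the products by quantum mean estimation gives $\widetilde O((m+n)/\varepsilon)$ queries for both versions of (1). We also prove lower bounds. Together, these results determine the quantum query complexity up to logarithmic factors in two cases:

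- square zero-sum games with $\varepsilon\le1/\sqrt n$;
- maximum-margin classification with $n\ge m$ and $\varepsilon$ below an absolute constant.

Section 5 describes the ranges that we do not settle.

### 1.2 Related Work

**Quantum Algorithms for Games.** Li, Chakrabarti and Wu [16] and van Apeldoorn and Gilyén [3] obtained the bounds $\widetilde O(\sqrt{m+n}\,\varepsilon^{-4})$ and $\widetilde O(\sqrt{m+n}\,\varepsilon^{-3})$. The exponent was reduced to $5/2$ in [6, 10]. The result closest to ours is the bound $\widetilde O((m+n)\varepsilon^{-4/3})$ of [5]. We improve on it by a factor $\varepsilon^{-1/3}$, and we improve on [6, 10] when $\varepsilon\ll(m+n)^{-1/3}$. For square games, the bound of [5] is below $n^2$ when $\varepsilon\gg n^{-3/4}$. Ours is below $n^2$ when $\varepsilon\gg 1/n$, which we show is the largest possible range. For classification, [16] gives running time $\widetilde O(\sqrt{m+n})\cdot\mathrm{poly}(1/\varepsilon)$ with an implicit description of the classifier. We require the weight vector itself.

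**Variance Reduction.** Several ingredients of our method are known.

- Carmon, Jin, Sidford and Tian [7] estimate gradients in matrix games by sampling from the difference to a reference point.
- Alacaoglu and Malitsky [1] regularize towards a single anchor, obtained by averaging in the dual space.
- Nested reference points appear in nonconvex minimization [24].
- Our extrapolation step is that of Malitsky and Tam [17], and the auxiliary sequence in Appendix A is a device of Nemirovski et al. [19].
- We reduce bias by randomized multilevel estimation [21], which Sidford and Zhang [23] applied to quantum mean estimation.

The new ingredient is the simultaneous use of anchors on all dyadic scales, in such a way that the losses from different scales add instead of multiplying.

**Lower Bounds.** For $m\le n$, Senge [22] reports the bound $\Omega(\sqrt{n\min\{m,1/\varepsilon\}})$, which also applies to estimating the value of the game. For general linear programs, [4] proves the bound $\Omega(\sqrt n\,m^{3/2})$. Like the regression lower bounds of Chen and de Wolf [8], our construction hides slightly biased columns in the matrix. We add known rows and columns that force every approximate equilibrium to reveal most of them.

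## 2 Model and Algorithms

Let $\mathcal Z=\Delta_m\times\mathcal Y$. We write $\|\cdot\|_{\mathcal Y}$ for the $\ell_1$ norm in a zero-sum game and for the $\ell_2$ norm in classification. For $h=(p,q)\in\mathbb R^m\times\mathbb R^n$, define
$$
\|h\|^2=\|p\|_1^2+\|q\|_{\mathcal Y}^2,\qquad F(h)=(Aq,\,-A^{\mathsf T}p),
$$
and let $\|\cdot\|_*$ be the dual norm. In both settings $F$ is linear, $\langle F(h),h\rangle=0$ and $\|F(h)\|_*\le\|h\|$. Points of $\mathcal Z$ have norm at most $\sqrt2$. The duality gap of $z=(x,y)$ is
$$
\operatorname{gap}(z)=\max_{y'\in\mathcal Y}x^{\mathsf T}Ay'-\min_{i}(Ay)_i=\max_{u\in\mathcal Z}\langle F(z),-u\rangle .
$$
If $\operatorname{gap}(z)\le\varepsilon$, then $y$ is *$\varepsilon$-optimal*, meaning that $\min_i(Ay)_i$ is within $\varepsilon$ of the value of (1).

Let $V(u,z)$ be the sum of the divergences on the two blocks of $\mathcal Z$. We use $\mathrm{KL}(u\|z)$ on a simplex and $\frac12\|u-z\|_2^2$ on the ball. By Pinsker's inequality, $V(u,z)\ge\frac12\|u-z\|^2$. Let $z_0$ be uniform on each simplex and zero on the ball. Then $V(u,z_0)\le R:=\log(3mn)$ for all $u\in\mathcal Z$.

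The *mean* of points $z_1,\dots,z_w$ is their normalized coordinate-wise geometric mean on each simplex, and their arithmetic mean on the ball. It satisfies
$$
V\big(u,\operatorname{mean}(z_1,\dots,z_w)\big)\le\frac1w\sum_{t=1}^wV(u,z_t). \tag{2}
$$
On the ball this is convexity. On a simplex, the left side equals the right side plus the logarithm of the normalizing constant. That constant is at most one by the AM–GM inequality.

**Definition 1 (Priced product oracle).** For $h\in\mathbb R^{m+n}$ and an integer $K\ge1$, the call $\mathrm{Mul}(h,K)$ has price $K$ and returns a vector $v$ with
$$\|v-F(h)\|_*\le\|h\|/K.$$
The answer may be random and biased. Given the past, its distribution depends only on $(h,K)$.

In the quantum model, a *query* is an application of the unitary $|i,j,b\rangle\mapsto|i,j,b\oplus A_{ij}\rangle$, and the output is classical. Statements about running time use the conventions of [6, 8]: classical memory can be read in superposition, and rounding errors in arithmetic are ignored. Statements about queries need no such memory.

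Fix $T=2^L$ with $L\ge1$. The first algorithm reduces the bias of the oracle.

**Algorithm 1 ($\mathrm{Est}(h,l)$, for $0\le l\le L$).** Let each occurrence of $v_j$ denote a fresh call $\mathrm{Mul}(h,2^{j+2})$. For each $j\in\{l+1,\dots,L\}$, with probability $2^{l-j}$ return
$$v_l+2^{j-l}(v_j-v_{j-1}).$$
With the remaining probability, return $v_l$.

For $0\le l\le L$, split $\{1,\dots,T\}$ into consecutive intervals of length $2^l$. We call these the *windows of level $l$*.

**Algorithm 2.** Set $z_{-1}=z_0$. For $t=1,\dots,T$, perform the following steps.

1. For $0\le l\le L$, let the anchor $a_{l,t}$ be the mean of the iterates in the level-$l$ window preceding the one that contains $t$. In the first window, let $a_{l,t}=z_0$. Put $a_{L+1,t}=0$.
2. Define
$$h_{0,t}=a_{0,t}-a_{1,t}+(z_{t-1}-z_{t-2}),\qquad h_{l,t}=a_{l,t}-a_{l+1,t}\quad(1\le l\le L).$$
3. For each $l$, if $t$ begins a level-$l$ window, set $g_{l,t}=\mathrm{Est}(h_{l,t},l)$. Otherwise keep $g_{l,t}=g_{l,t-1}$. Let $g_t=\sum_{l=0}^Lg_{l,t}$.
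4. Set
$$
z_t=\operatorname*{argmin}_{z\in\mathcal Z}\Big\{\langle g_t,z\rangle+100\sum_{l=0}^L2^{-l}\,V(z,a_{l,t})\Big\}. \tag{3}
$$

Return the arithmetic average $\bar z=\frac1T\sum_{t=1}^Tz_t$.

Note that $a_{0,t}=z_{t-1}$ and $a_{L,t}=z_0$. Since windows are nested, $h_{l,t}$ is constant on each level-$l$ window.

The update (3) has a closed form. Write $\alpha_l=100\cdot2^{-l}$ and $\alpha=\sum_l\alpha_l$. On a simplex, $z_t$ is proportional to $\exp\big((\sum_l\alpha_l\log a_{l,t}-g_t)/\alpha\big)$, so its coordinates stay positive. On the ball, it is the projection of $(\sum_l\alpha_la_{l,t}-g_t)/\alpha$. Apart from oracle calls, an iteration takes $O((m+n)L)$ arithmetic operations.

## 3 Main Results

All our upper bounds come from the following theorem, which involves no quantum computation.

**Theorem 1.** *Let $\delta\in(0,1)$. In either setting of (1), each of the following bounds holds for Algorithm 2 with probability at least $1-\delta$:*
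$$
\operatorname{gap}(\bar z)\le\frac{120(L+1)R+\log(1/\delta)}{T},
$$
$$
\text{total price}\le12(L+1)^2T+10T\log(1/\delta).
$$

Thus the rate of mirror-prox with exact products is retained up to a logarithm, while the average price of an iteration is poly-logarithmic.

A total price of order $1/\varepsilon$ is necessary. If every call has $K\le1/(3\varepsilon)$, the oracle may always answer zero on both of the $1\times2$ games $(3\varepsilon,0)$ and $(0,3\varepsilon)$. These games have no common $\varepsilon$-optimal strategy.

Quantum mean estimation implements $\mathrm{Mul}(h,K)$ with $\widetilde O((m+n)K)$ queries. This gives two corollaries, in which $\varepsilon,\delta\in(0,1)$ and $\Lambda=\log(3mn/(\varepsilon\delta))$.

**Corollary 1 (Zero-Sum Games).** *There is a quantum algorithm that, for every $A\in[-1,1]^{m\times n}$, outputs mixed strategies with duality gap at most $\varepsilon$ with probability at least $1-\delta$. It makes $O((m+n)\Lambda^5/\varepsilon)$ queries and runs in time $\widetilde O((m+n)/\varepsilon)$.*

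**Corollary 2 (Maximum-Margin Classification).** *There is a quantum algorithm that, given $m$ labeled examples in the unit ball of $\mathbb R^n$, outputs a vector in the unit ball whose margin is within $\varepsilon$ of the optimum with probability at least $1-\delta$. It makes $O((m+n)\Lambda^5/\varepsilon)$ queries and runs in time $\widetilde O((m+n)/\varepsilon)$.*

Both results improve the dependence on $\varepsilon$ in classical sampling [11, 9] quadratically and keep its dependence on the dimension.

The next two theorems give lower bounds. They hold even when only $y$ has to be returned. The numbers $c$, $m_0$ and $\varepsilon_0$ are positive absolute constants.

**Theorem 2.** *Let $n\ge m\ge m_0$ and $0<\varepsilon\le1/\sqrt m$. Suppose a quantum algorithm outputs an $\varepsilon$-optimal $y\in\Delta_n$ with probability at least $2/3$ for every $A\in[-1,1]^{m\times n}$. Then it makes at least $c\sqrt{mn}\,\min\{m,1/\varepsilon\}$ queries.*

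**Theorem 3.** *Let $n\ge m\ge m_0$ and $0<\varepsilon\le\varepsilon_0$. Suppose a quantum algorithm outputs an $\varepsilon$-optimal $y$ in the unit ball with probability at least $2/3$ for every $A\in\mathbb R^{m\times n}$ whose rows have Euclidean norm at most one. Then it makes at least $c\,n\min\{m,1/\varepsilon\}$ queries.*

Since $mn$ queries always suffice, the upper and lower bounds combine as follows.

**Corollary 3 (Optimal Query Complexity).** *The bounded-error quantum query complexity of finding an $\varepsilon$-approximate equilibrium of an $n\times n$ game is $\widetilde\Theta(\min\{n/\varepsilon,n^2\})$ for all $\varepsilon\le1/\sqrt n$. That of maximum-margin classification is $\widetilde\Theta(\min\{n/\varepsilon,mn\})$ for all $n\ge m\ge m_0$ and $\varepsilon\le\varepsilon_0$.*

## 4 Proof Sketch

We first prove the deterministic inequality on which the analysis rests. We then explain how it absorbs the estimation errors. Define
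$$
D_l=2^{-l}\sum_{t=1}^T\|z_t-a_{l,t}\|^2,\qquad D=\sum_{l=0}^LD_l .
$$

**Proposition 1.** *For arbitrary vectors $g_1,\dots,g_T$, the iterates (3) satisfy, for every $u\in\mathcal Z$,*
$$
\sum_{t=1}^T\langle g_t,z_t-u\rangle\le100(L+1)R-50D .
$$

*Proof.* Let $\psi$ be the function whose Bregman divergence is $V$. The optimality condition for (3) reads
$$
\langle g_t,z_t-u\rangle\le100\sum_l2^{-l}\langle\nabla\psi(z_t)-\nabla\psi(a_{l,t}),\,u-z_t\rangle .
$$
By the three-point identity, the right side equals
$$
100\sum_l2^{-l}\big[V(u,a_{l,t})-V(u,z_t)-V(z_t,a_{l,t})\big]. \tag{4}
$$
Fix a level-$l$ window $I$ with anchor $a$, and let $a^+$ be the mean of its iterates. By (2),
$$
2^{-l}\sum_{t\in I}\big[V(u,a)-V(u,z_t)\big]\le V(u,a)-V(u,a^+).
$$
The point $a^+$ is the anchor of the next window. Hence these bounds telescope to at most $V(u,z_0)\le R$ on each level. The remaining terms of (4) sum to at most $-50D$, because $V(z,a)\ge\frac12\|z-a\|^2$. ∎

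Suppose for a moment that $g_t=F(z_t)$. The maximum over $u$ of the left side is then $T\operatorname{gap}(\bar z)\ge0$. So Proposition 1 gives both a gap of $\widetilde O(1/T)$ and the bound $D\le2(L+1)R$. In other words, the squared movement of the iterates is poly-logarithmic on every time scale.

**Error Decomposition.** For a window $I$, let $h_I$, $a_I$ and $e_I$ be its difference vector, its anchor and its estimation error. The error has norm at most $\|h_I\|/|I|$ and persists for $|I|$ steps. Its contribution to the regret is
$$
\sum_{t\in I}\langle e_I,z_t-a_I\rangle+|I|\,\langle e_I,a_I-u\rangle .
$$

**Errors Within a Window.** The iterates in $I$ depend on $e_I$, so we cannot expect cancellation in the first term. However, this term is at most $\|h_I\|$ times the average distance from the iterates to $a_I$. The squares of both factors sum to $O(D+1)$ over all windows. The term $-50D$ therefore absorbs it.

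**Errors Across Windows.** The second term is only linear in $\|h_I\|$. Here the anchor is fixed before $e_I$ is drawn, so these terms form a martingale up to a small bias. Its quadratic variation is again $O(D+1)$.

**Lower Bounds.** We hide $k\asymp m$ columns of length $M\asymp\min\{m,1/\varepsilon\}$ and mean $2/M$ among columns of mean zero. The average of the hidden columns fluctuates by about $1/\sqrt k$ in each row, which can be much larger than its mean. Known Hadamard columns let the column player cancel this fluctuation with little probability mass. Known Hadamard rows force that player to use almost all of the hidden columns. A direct product theorem then gives the bound.

## 5 Further Improvements

Our bounds do not match in the following cases.

**Unbalanced Games.** For $n\gg m$ and $1/m\le\varepsilon\le1/\sqrt m$, we prove the lower bound $\Omega(\sqrt{mn}/\varepsilon)$ and the upper bound $\widetilde O(n/\varepsilon)$. Algorithm 2 maintains every coordinate of both strategies, so it makes no use of quantum search over the longer side.

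**Coarse Accuracy.** We do not address optimality for games with $\varepsilon>1/\sqrt{\min\{m,n\}}$. Corollary 1 cannot be optimal throughout that range, since [6] is faster when $\varepsilon\gg(m+n)^{-1/3}$.

**Estimating the Value.** Our upper bounds also give the value of the game to within $O(\varepsilon)$, after one more call to the oracle. Our lower bounds use the returned strategy, and they do not apply when only the value is requested.

## References

[1] A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.

[2] A. Ambainis. Quantum lower bounds by quantum arguments. *Journal of Computer and System Sciences*, 2002.

[3] J. van Apeldoorn and A. Gilyén. Quantum algorithms for zero-sum games. arXiv:1904.03180, 2019.

[4] J. van Apeldoorn, A. Gilyén, S. Gribling and R. de Wolf. Quantum SDP-solvers: better upper and lower bounds. *Quantum*, 2020.

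[5] Approximate Nash equilibria in zero-sum games via Heisenberg-scaling quantum estimation. arXiv:2612.39580, 2026.

[6] A. Bouland, Y. Getachew, Y. Jin, A. Sidford and K. Tian. Quantum speedups for zero-sum games via improved dynamic Gibbs sampling. *ICML*, 2023.

[7] Y. Carmon, Y. Jin, A. Sidford and K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.

[8] Y. Chen and R. de Wolf. Quantum algorithms and lower bounds for linear regression with norm constraints. *ICALP*, 2023.

[9] K. Clarkson, E. Hazan and D. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 2012.

[10] M. Gao, Z. Ji, T. Li and Q. Wang. Logarithmic-regret quantum learning algorithms for zero-sum games. *NeurIPS*, 2023.

[11] M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.

[12] Y. Hamoudi. Quantum sub-Gaussian mean estimator. *ESA*, 2021.

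[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[14] R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.

[15] T. Lee and J. Roland. A strong direct product theorem for quantum query complexity. *Computational Complexity*, 2013. arXiv:1104.4468.

[16] T. Li, S. Chakrabarti and X. Wu. Sublinear quantum algorithms for training linear and kernel-based classifiers. *ICML*, 2019.

[17] Y. Malitsky and M. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM Journal on Optimization*, 2020.

[18] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 2004.

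[19] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

[20] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

[21] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[22] S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, Section 10.31.2, 2026.

[23] A. Sidford and C. Zhang. Quantum speedups for stochastic optimization. *NeurIPS*, 2023.

[24] D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

# Appendix

Appendix A proves Theorem 1. Appendix B gives the quantum implementation and proves Corollaries 1 and 2. Appendix C proves Theorems 2 and 3.

## A Proof of Theorem 1

### A.1 Set Up

Sums over $I$ range over the windows of all levels. There are fewer than $2T$ windows, and $\sum_I|I|=(L+1)T$. For a level-$l$ window $I$ and any $t\in I$, write
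$$
a_I=a_{l,t},\qquad h_I=h_{l,t},\qquad e_I=F(h_I)-g_{l,t}.
$$
Put $S=\sum_I\|h_I\|^2$. The diameter of $\mathcal Z$ is at most $2\sqrt2$, so $\|h_I\|\le4\sqrt2$ for every window.

Let $d_t=z_t-z_{t-1}$. Then $d_0=0$ and $\sum_t\|d_t\|^2=D_0$. The vectors in step 2 of Algorithm 2 telescope to
$$\sum_lh_{l,t}=z_{t-1}+d_{t-1}=z_t-d_t+d_{t-1}.$$
By linearity of $F$,
$$
F(z_t)=g_t+F(d_t-d_{t-1})+\sum_{I\ni t}e_I. \tag{5}
$$

### A.2 Technical Lemmas

**Lemma A.1 (Bias reduction).** *The output $g$ of $\mathrm{Est}(h,l)$ satisfies*
$$
\|g-F(h)\|_*\le2^{-l}\|h\|,\qquad\|\mathbb Eg-F(h)\|_*\le\frac{\|h\|}{4T}.
$$
*Its price is at most $10T$, and its expected price is at most $6(L+1)2^l$.*

*Proof.* We have $\|v_l-F(h)\|_*\le\frac14 2^{-l}\|h\|$ and $\|v_j-v_{j-1}\|_*\le\frac34 2^{-j}\|h\|$. These give the first bound. The second follows from
$$
\mathbb Eg=\mathbb Ev_l+\sum_{j=l+1}^L(\mathbb Ev_j-\mathbb Ev_{j-1})=\mathbb Ev_L .
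$$
The call $v_l$ has price $4\cdot2^l$. The correction with index $j$ has price $6\cdot2^j$ and is made with probability $2^{l-j}$. Both price bounds follow. ∎

**Lemma A.2 (Differences of anchors).** $S\le8D+2$.

*Proof.* Level $l$ contributes $2^{-l}\sum_t\|h_{l,t}\|^2$ to $S$. There are three cases.

- For $l=0$, we have $h_{0,t}=(a_{0,t}-z_t)+(z_t-a_{1,t})+d_{t-1}$. The contribution is at most $3(D_0+2D_1+D_0)$.
- For $1\le l<L$, we have $h_{l,t}=(a_{l,t}-z_t)+(z_t-a_{l+1,t})$. The contribution is at most $2D_l+4D_{l+1}$.
- Level $L$ contributes $\|z_0\|^2\le2$.

In the sum, each $D_l$ has coefficient at most $8$. ∎

**Lemma A.3 (Extrapolation).** *For every $u\in\mathcal Z$,*
$$\sum_{t=1}^T\langle F(d_t-d_{t-1}),z_t-u\rangle\le8+D .$$

*Proof.* Summation by parts shows that the left side equals
$$
\langle F(d_T),z_T-u\rangle-\sum_{t=1}^{T-1}\langle F(d_t),d_{t+1}\rangle .
$$
The first term is at most $(2\sqrt2)^2=8$. The sum has absolute value at most $\sum_t\|d_t\|\|d_{t+1}\|\le D_0$. ∎

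### A.3 The Key Proposition

**Proposition 2.** *With probability at least $1-\delta$, simultaneously for all $u\in\mathcal Z$,*
$$
\sum_I\sum_{t\in I}\langle e_I,z_t-u\rangle\le5S+\frac D2+R+4(L+1)+\log\frac1\delta .
$$

*Proof.* Order the windows by their starting times, breaking ties by level. We may assume that the calls to $\mathrm{Est}$ are made in this order. Let $\mathcal F_I$ be the history just before the call for $I$. Both $a_I$ and $h_I$ are determined by $\mathcal F_I$. Put $\xi_I=|I|e_I$. By Lemma A.1,
$$
\|\xi_I\|_*\le\|h_I\|,\qquad\big\|\mathbb E[\xi_I\mid\mathcal F_I]\big\|_*\le\frac{|I|\,\|h_I\|}{4T}. \tag{6}
$$

For the analysis only, define points $w_I$ along this order. The first is $z_0$, and the successor of $w_I$ is
$$w_I^+=\operatorname*{argmin}_{w\in\mathcal Z}\{\langle\xi_I,w\rangle+V(w,w_I)\}.$$
Then $w_I$ is also determined by $\mathcal F_I$. The sum to be bounded equals
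$$
\sum_I\sum_{t\in I}\langle e_I,z_t-a_I\rangle+\sum_I\langle\xi_I,w_I-u\rangle+\sum_I\langle\xi_I,a_I-w_I\rangle. \tag{7}
$$

*First sum.* By (6), it is at most
$$
\sum_I\frac1{|I|}\sum_{t\in I}\frac{\|h_I\|^2+\|z_t-a_I\|^2}{2}=\frac{S+D}{2}.
$$

*Second sum.* The optimality condition for $w_I^+$ gives
$$
\langle\xi_I,w_I^+-u\rangle\le V(u,w_I)-V(u,w_I^+)-\tfrac12\|w_I^+-w_I\|^2 .
$$
Also,
$$\langle\xi_I,w_I-w_I^+\rangle\le\tfrac12\|\xi_I\|_*^2+\tfrac12\|w_I^+-w_I\|^2.$$
Adding these inequalities and telescoping bounds the second sum by $R+S/2$, for every $u$.

*Third sum.* Let $X_I=\langle\xi_I,a_I-w_I\rangle$, which does not depend on $u$. By (6) and $\|h_I\|\le4\sqrt2$,
$$
|X_I|\le2\sqrt2\,\|h_I\|,\qquad\mathbb E[X_I\mid\mathcal F_I]\le\frac{4|I|}{T}.
$$
Hoeffding's lemma [13], applied conditionally on $\mathcal F_I$, yields
$$
\mathbb E\Big[\exp\big(X_I-4|I|/T-4\|h_I\|^2\big)\,\Big|\,\mathcal F_I\Big]\le1 .
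$$
The product of these exponentials therefore has expectation at most one. By Markov's inequality, with probability at least $1-\delta$,
$$
\sum_IX_I\le4(L+1)+4S+\log(1/\delta).
$$

Adding the three bounds in (7) proves the proposition. ∎

### A.4 Completing the Proof

Since $F$ is linear and $\langle F(z_t),z_t\rangle=0$,
$$
T\operatorname{gap}(\bar z)=\max_{u\in\mathcal Z}\sum_{t=1}^T\langle F(z_t),z_t-u\rangle .
$$
Substitute (5), and apply Proposition 1, Lemma A.3 and Proposition 2 to its three terms. With probability at least $1-\delta$,
$$
T\operatorname{gap}(\bar z)\le100(L+1)R+R+4(L+1)+8+\log\frac1\delta+5S-48.5D .
$$
By Lemma A.2, $5S-48.5D\le10$. Since $R\ge1$ and $L+1\ge2$, the right side is at most $120(L+1)R+\log(1/\delta)$.

It remains to bound the price. The price $C_I$ of the call for window $I$ depends only on its level and on the random index drawn in Algorithm 1. Hence the variables $C_I$ are independent. By Lemma A.1, they lie in $[0,10T]$ and satisfy $\sum_I\mathbb EC_I\le6(L+1)^2T$. Using $e^x\le1+2x$ on $[0,1]$,
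$$
\mathbb E\exp\Big(\frac{\sum_IC_I}{10T}\Big)\le\exp\Big(\frac{12(L+1)^2T}{10T}\Big).
$$
Markov's inequality gives the second claim of Theorem 1. ∎

## B Proofs of Corollaries 1 and 2

We use the following theorem of Kothari and O'Donnell [14, Theorem 1.1]. Hamoudi [12] proved it earlier up to logarithmic factors.

**Lemma B.1 (Quantum mean estimation).** *Suppose we are given a circuit that samples a real random variable $Y$, and an integer $K\ge1$. There is a quantum algorithm that uses the circuit and its inverse $O(K)$ times, possibly controlled, and returns $\widehat\mu$ with*
$$|\widehat\mu-\mathbb EY|\le\sqrt{\operatorname{Var}Y}/K$$
*with probability at least $2/3$. The variance need not be known. The overhead in gates per use is poly-logarithmic.*

Taking the median of $O(\log(1/\rho))$ runs reduces the failure probability to $\rho$.

**Lemma B.2 (Implementing the oracle).** *In either setting, given $h$, $K$ and $\rho\in(0,1/2)$, one can compute $v$ such that $\|v-F(h)\|_*\le\|h\|/K$ with probability at least $1-(m+n)\rho$. This takes $O((m+n)K\log(1/\rho))$ queries and $\widetilde O((m+n)K)$ time.*

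*Proof.* Write $h=(p,q)$. A block equal to zero needs no estimation. Otherwise we apply Lemma B.1 to each coordinate of $F(h)$, with failure probability $\rho$.

*Estimating $A^{\mathsf T}p$.* For coordinate $j$, draw $i$ with probability $|p_i|/\|p\|_1$ and let $Y_j=\|p\|_1\operatorname{sign}(p_i)A_{ij}$. Then
$$
\mathbb EY_j=(A^{\mathsf T}p)_j,\qquad\mathbb EY_j^2=\|p\|_1\sum_i|p_i|A_{ij}^2 .
$$
In a zero-sum game, $\max_j\mathbb EY_j^2\le\|p\|_1^2$. In classification, $\sum_j\mathbb EY_j^2\le\|p\|_1^2$. In both cases, the error in the norm dual to $\|\cdot\|_{\mathcal Y}$ is at most $\|p\|_1/K$.

*Estimating $Aq$.* In a zero-sum game, use the same construction with rows and columns exchanged. In classification, for coordinate $i$, draw $j$ with probability $q_j^2/\|q\|_2^2$ and let $Y_i=\|q\|_2^2A_{ij}/q_j$. Then $\mathbb EY_i=(Aq)_i$ and
$$\mathbb EY_i^2\le\|q\|_2^2\sum_jA_{ij}^2\le\|q\|_2^2.$$
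In both cases, the $\ell_\infty$ error is at most $\|q\|_{\mathcal Y}/K$.

The two error bounds together give $\|v-F(h)\|_*\le\|h\|/K$.

The vector $h$ is known classically, so each sampling circuit makes $O(1)$ queries to $A$. For the running time, store the cumulative sums of the two sampling distributions, which takes $O(m+n)$ operations. Each sampling circuit is then a binary search in one of these tables. ∎

*Proof of Corollaries 1 and 2.* Let $T=2^L\ge2$ be the smallest power of two such that
$$120(L+1)R+\log(3/\delta)\le\varepsilon T.$$
Then $T=O(\Lambda^2/\varepsilon)$ and $L=O(\Lambda)$. Run Algorithm 2 with the procedure of Lemma B.2 and $\rho=\delta/(18T(m+n))$. Abort if the total price would exceed $12(L+1)^2T+10T\log(3/\delta)$.

Consider the ideal oracle that runs the same procedure, but returns $F(h)$ whenever the procedure's output violates the error bound. This oracle satisfies Definition 1. There are at most $6T$ calls, so the real and ideal executions agree with probability at least $1-\delta/3$. By Theorem 1, with probability at least $1-2\delta/3$, the ideal execution does not abort and has gap at most $\varepsilon$.

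The total price is $O(T\Lambda^2)$, and each unit of price costs $O((m+n)\Lambda)$ queries. This gives $O((m+n)\Lambda^5/\varepsilon)$ queries. The remaining work consists of $O((m+n)LT)$ arithmetic operations. ∎

## C Proofs of Theorems 2 and 3

### C.1 A Hard Query Problem

Let $M\ge2$ be even and let $s\ge1$. An input to the partial function $f_{M,s}$ consists of $2s$ strings in $\{-1,1\}^M$. Exactly one string, called *planted*, has sum $2$. All the others have sum $0$. The value of $f_{M,s}$ is $+1$ if the planted string is among the first $s$, and $-1$ otherwise.

Let $Q_\eta$ denote quantum query complexity with error probability $\eta$. We use two known results.

**Adversary bound** [2, Theorem 6]. Consider a relation between two sets of inputs on which $f$ takes different values. Suppose that each input in either set is related to at least $\mu$ inputs in the other. Let $\nu_{b,i}$ be the number of inputs related to $b$ that differ from it at position $i$. If $\nu_{b,i}\nu_{b',i}\le\nu$ whenever $b$ and $b'$ are related and differ at $i$, then $Q_{1/4}(f)=\Omega(\mu/\sqrt\nu)$.

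**Direct product theorem** [15, Theorem 1.1]. Let $f$ be a partial function on strings over a finite alphabet, and let $f^{(k)}$ evaluate $f$ on $k$ separate inputs. For $2/3\le\theta\le1$,
$$Q_{1-\theta^{k/2}}(f^{(k)})\ge\frac{k\ln(3\theta/2)}{8000}\,Q_{1/4}(f).$$

**Lemma C.1.** *Let $k\ge16$. Suppose that, on every $k$-tuple of inputs to $f_{M,s}$, a quantum algorithm returns $k$ answers of which, with probability at least $0.6$, at most $0.022k$ are wrong. Then it makes $\Omega(kM\sqrt s)$ queries.*

*Proof.* Relate two inputs if one is obtained from the other by the following two changes: a $+1$ in the planted string becomes $-1$, and a $-1$ in a string of the opposite half becomes $+1$. This relation is symmetric, and it changes the value of $f_{M,s}$. Every input is related to
$$\mu=(M/2+1)\cdot sM/2$$
others. At a position where two related inputs differ, one of the two counts $\nu_{b,i},\nu_{b',i}$ equals $sM/2$ and the other equals $M/2+1$. Thus we may take $\nu=\mu$, which gives $Q_{1/4}(f_{M,s})=\Omega(M\sqrt s)$.

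Now run the given algorithm, and flip its answers on a set chosen uniformly among all subsets of size at most $0.022k$. The binary entropy of $0.022$ is less than $0.153$, so there are at most $2^{0.153k}$ such subsets. All $k$ answers are then correct with probability at least
$$0.6\cdot2^{-0.153k}\ge(3/4)^{k/2},$$
where the inequality uses $k\ge16$. The direct product theorem with $\theta=3/4$ completes the proof. ∎

In both reductions below we set $\gamma=2^{-10}$. We first permute the entries of every input string independently and uniformly at random. This needs no queries and leaves the answers unchanged. Each entry of the matrices that we construct depends on at most two input bits, so a query to the matrix costs $O(1)$ queries to the input.

### C.2 Proof of Theorem 2

Choose the parameters as follows:

- $k$ is the largest power of $4$ with $k\le\gamma^2m/4$;
- $M$ is the largest power of $2$ with $M\le\min\{\gamma^2k/40,\ \gamma/\varepsilon\}$;
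- $s=\lfloor n/(4k)\rfloor$.

Recall that $1/\varepsilon\ge\sqrt m$. For $m_0$ large enough, we have $k\ge16$, $M\ge8$ and
$$
k=\Theta(m),\qquad M=\Theta(\min\{m,1/\varepsilon\}),\qquad s=\Theta(n/m),\qquad2\varepsilon\sqrt k\le\gamma .
$$
Put $\beta=2/M$ and $\tau=\beta(1-\gamma/2)$.

**The game.** We use two Hadamard matrices. Let $W$ be the $M\times M$ Sylvester matrix. Its non-constant columns form an orthogonal basis of the vectors with sum zero. Let $H$ be the $k\times k$ tensor power of $\mathbf 1\mathbf 1^{\mathsf T}-2I_4$. It has entries $\pm1$ and satisfies $H^{\mathsf T}H=kI$ and $H\mathbf 1=\sqrt k\,\mathbf 1$.

The game has $M$ *upper rows* and $2k$ *lower rows*. The lower rows are indexed by pairs $(i,\pm)$ with $1\le i\le k$. Given $k$ inputs to $f_{M,s}$, we form two kinds of columns.

- For each string of the $g$-th input, there is a column in *group $g$*. Its upper part is that string. Its entry in row $(i,\pm)$ is $\tau+\frac12(k^{-1/2}\pm H_{ig})$.
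- There are $2(M-1)$ *slack columns*. Their upper parts are the non-constant columns of $W$ and their negatives. All their lower entries equal $\tau$.

All entries lie in $[-1,1]$, and there are at most $m$ rows and $n$ columns. We pad the matrix to size $m\times n$ by repeating a lower row and a slack column.

**The value is at least $\tau$ with probability at least $0.9$.** Write the average of the $k$ planted strings as $\beta\mathbf 1+r$. The vector $r$ has sum zero. Because the permutations are independent,
$$\mathbb E\|r\|_2^2\le M/k\le\gamma^2/40.$$
By Markov's inequality, $\|r\|_2\le\gamma/2$ with probability at least $0.9$. Assume that this event holds.

Expand $-r$ in the non-constant columns of $W$. The coefficient vector has $\ell_2$ norm $\|r\|_2/\sqrt M$, so its $\ell_1$ norm is at most $\|r\|_2$. Hence $-r$ is a nonnegative combination of the upper parts of the slack columns, with total weight $\zeta\le\gamma/2$.

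Give these weights to the slack columns, give weight $1/k$ to each planted column, and divide by $1+\zeta$. Under this strategy, every upper row pays $\beta/(1+\zeta)\ge\tau$. Every lower row pays at least $\tau$, because $H\mathbf 1/k=k^{-1/2}\mathbf 1$.

**An $\varepsilon$-optimal strategy reveals the planted columns.** Let $y$ be $\varepsilon$-optimal, so that every row pays at least $\tau-\varepsilon$. Let $p_g$ be the mass of $y$ on group $g$, and let $\pi_g\le p_g$ be its mass on the planted column of that group.

Only planted columns have a nonzero average over the upper rows. Averaging those rows and using $\varepsilon\le\gamma\beta/2$ gives
$$
\sum_g\pi_g\ge\frac{\tau-\varepsilon}{\beta}\ge1-\gamma. \tag{8}
$$
The lower rows give $\|Hp\|_\infty\le k^{-1/2}+2\varepsilon\le(1+\gamma)/\sqrt k$. Therefore
$$
\|\pi\|_2\le\|p\|_2=\frac{\|Hp\|_2}{\sqrt k}\le\|Hp\|_\infty\le\frac{1+\gamma}{\sqrt k}. \tag{9}
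$$
Combining (8) and (9),
$$
\sum_g\Big(\pi_g-\frac1k\Big)^2\le\frac{(1+\gamma)^2-2(1-\gamma)+1}{k}\le\frac{5\gamma}{k}.
$$
Thus at most $20\gamma k$ groups have $\pi_g\le1/(2k)$. By (8), at most $2\gamma k$ columns that are not planted have mass above $1/(2k)$. It follows that the planted column is the unique heaviest column of its group in all but $22\gamma k\le0.022k$ groups.

For each group, answer according to the half that contains its heaviest column. At most $0.022k$ answers are wrong with probability at least $0.9\cdot\frac23=0.6$. By Lemma C.1, the number of queries is
$$\Omega(kM\sqrt s)=\Omega\big(\sqrt{mn}\,\min\{m,1/\varepsilon\}\big).\qquad∎$$

### C.3 Proof of Theorem 3

Let $k$ be the largest power of $4$ with $k\le n/2$. Let $M$ be the largest power of $2$ with $M\le\min\{m,\gamma^2k/40,\gamma/\varepsilon\}$. For suitable $m_0$ and $\varepsilon_0$, we have $k\ge16$ and $M\ge2$. Since $n\ge m$, we also have $M=\Theta(\min\{m,1/\varepsilon\})$.

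**The examples.** Take $k$ inputs to $f_{M,1}$, and let $\sigma\in\{-1,1\}^k$ be their values. Let column $g$ of $B\in[-1,1]^{M\times k}$ be half the difference between the first and second strings of input $g$. This column has mean $\sigma_g/M$. Define
$$
A=\frac12\Big[\ \frac{B}{\sqrt k}\ \ \Big|\ \ I_M-\frac1M\mathbf 1\mathbf 1^{\mathsf T}\ \Big].
$$
Its rows have Euclidean norm at most one. Pad it to size $m\times n$ with zero columns and repeated rows.

**The optimal margin.** Write $B\sigma/k=\mathbf 1/M+r$. As in Section C.2, the vector $r$ has sum zero and $\mathbb E\|r\|_2^2\le M/k$. Hence $\|r\|_2\le\gamma/2$ with probability at least $0.9$. On this event, the unit vector proportional to $(\sigma/\sqrt k,\,-r)$ has margin
$$
\frac{1}{2M\sqrt{1+\|r\|_2^2}}\ge\frac{1-\gamma/2}{2M}
$$
on every row.

**Recovering the signs.** Let $y$ be $\varepsilon$-optimal, and let $w$ consist of its first $k$ coordinates. The average of $(Ay)_i$ over the original $M$ rows equals $\langle\sigma/\sqrt k,w\rangle/(2M)$. This average is at least the margin of $y$, so
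$$
\langle\sigma/\sqrt k,w\rangle\ge1-\gamma/2-2M\varepsilon\ge1-3\gamma .
$$
Since $\|w\|_2\le1$, we obtain $\|w-\sigma/\sqrt k\|_2^2\le6\gamma$. Each coordinate with $\sigma_gw_g\le0$ contributes at least $1/k$ to the left side. Thus the signs of $w$ differ from $\sigma$ in at most $6\gamma k\le0.022k$ places.

This happens with probability at least $0.6$. By Lemma C.1 with $s=1$, the number of queries is
$$\Omega(kM)=\Omega\big(n\min\{m,1/\varepsilon\}\big).\qquad∎$$
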